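\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\eps}{\epsilon}
\newcommand{\pf}{\noindent\emph{Proof:} }
\newcommand{\qeda}{\hfill\ensuremath{\square}\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{Sharp dimension thresholds for the nearest neighbor search of support vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A support vector machine (SVM) can be trained on a random pilot subsample, which is then
repeatedly enriched with the $k$ nearest neighbors of its support vectors. We determine when this
search reaches the support vectors of the complete problem. The setting is $n$ standard Gaussian
feature vectors in $\real^d$, class probabilities bounded away from 0 and 1, and any kernel and
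cost chosen without using the labels. If the pilot is a fixed fraction of the data and
$k\to\infty$ is at most a power of $\ln n$, the proportion of the remaining support vectors that
is ever reached falls from 1 to 0 at $d\sim4\ln n/\ln\ln n$. If the pilot grows but is a
polynomially small fraction, and $k$ is a large enough power of $\ln n$, the fall occurs at
$d\sim2\ln n/\ln\ln n$. At the first dimension almost all points cease to be anybody's neighbor.
At the second the directed neighbor graph loses its giant strong component. For pilots of fixed
fraction we also find the necessary number of neighbors in every dimension, up to lower order and
logarithmic factors. It is $n^{1/3+o(1)}$ when $d/\ln n\to\infty$. For such pilots and uniform
data on a cube, the corresponding values are $\ln n/\ln\ln n$ and $n^{1/6+o(1)}$.
\end{abstract}

\section{Introduction}

In supervised classification one observes pairs $(X_i,y_i)$, $i\le n$, made of a feature vector
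$X_i\in\real^d$ and a class $y_i\in\{-1,1\}$. Given a kernel
$K(x,z)=\langle\Phi(x),\Phi(z)\rangle$ and a cost $C>0$, the soft margin SVM \cite{Cortes} solves
\begin{equation}\label{primal}
\underset{w,b}{\mbox{minimize}}\quad
\frac12\|w\|^2+C\sum_i\big(1-y_i(\langle w,\Phi(X_i)\rangle+b)\big)_+ .
\end{equation}
The optimal $w$ is unique. It equals $\sum_i\alpha_iy_i\Phi(X_i)$ for dual multipliers with
$0\le\alpha_i\le C$ and $\sum_i\alpha_iy_i=0$. The points with $\alpha_i>0$ are the
\emph{support vectors}.

The solution stays optimal when the other points are deleted, so much work has gone into locating
the support vectors cheaply. Decomposition methods \cite{Osuna} and random sampling methods
\cite{Balcazar} do it by testing the data against a current solution. Other methods use the
geometry of the feature vectors. Shin and Cho \cite{Shin} select points whose neighbors have
mixed classes. Camelo, Gonz\'alez-Lima and Quiroz \cite{Camelo} solve (\ref{primal}) on a
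subsample, add the nearest neighbors of its support vectors, and iterate. B\'arcenas,
Gonz\'alez-Lima and Quiroz \cite{Barcenas} pool the support vectors of several subsamples and
sample in balls around them.

In \cite{Barcenas}, the last two methods have their worst error ratios on the example of highest
dimension, and the authors suspect the dimension to be the cause. Their stability theorem
concerns a plain subsample and assumes that there are few support vectors. It leaves open whether
the enrichment step has a curse of dimensionality, where the curse begins, and whether more
rounds or more neighbors overcome it.

We answer these questions for Gaussian and uniform feature vectors. The class probabilities are
bounded away from 0 and 1, as in the covering result of \cite{Barcenas}. The kernel and the cost
are arbitrary, as long as they do not depend on the labels. The results are summarized below.

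\begin{center}
\begin{tabular}{|l l|c c|}
\hline\hline
Features & Pilot size $m$ & Critical dimension & $k$ needed if $d/\ln n\to\infty$\\
\hline
Gaussian & $\lceil\delta n\rceil$ & $4\ln n/\ln\ln n$ & $n^{1/3+o(1)}$\\
Gaussian & $m\to\infty$, $m\le n^{1-a}$ & $2\ln n/\ln\ln n$ & $n^{1/3+o(1)}$\\
Cube & $\lceil\delta n\rceil$ & $\ln n/\ln\ln n$ & $n^{1/6+o(1)}$\\
\hline
\end{tabular}
\end{center}

\noindent Here $\delta,a\in(0,1)$ are fixed. The critical dimensions refer to $k\to\infty$ with
$k\le(\ln n)^{O(1)}$. In the second row, success below the critical dimension is proved when $k$
exceeds a fixed power of $\ln n$. Below the critical dimension almost all support vectors are
reached. Above it, almost none is reached outside the pilot, however many rounds are made. We also
show that, for Gaussian data, the procedure of \cite{Barcenas} with a fixed radius factor
$\beta<1$ fails much earlier, as soon as $d/\ln\ln n\to\infty$.

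The failure is not due to neighbors being far apart. At the critical dimensions, the ratio between
neighbor distances and typical distances is of order $n^{-1/d}$, which still tends to zero. The
cause is a drift. In a Gaussian sample, passing to a neighbor lowers the squared norm by about
$d\,n^{-2/d}$. When this exceeds the fluctuation of one step, long chains of neighbors run
inwards, which gives the constant 2. When it exceeds the spread $\sqrt d$ of the squared norms, a
single step leaves the bulk of the data, which gives the constant 4.

The unevenness of the neighbor relation in high dimension is known as \emph{hubness}. Newman,
Rinott and Tversky \cite{NRT} studied, on the cube, the number of points having a given point as
nearest neighbor. It is asymptotically Poisson if $n\to\infty$ before $d$, and it tends to zero if
$d\to\infty$ before $n$; see also \cite{NR}. Radovanovi\'c, Nanopoulos and Ivanovi\'c \cite{Hubs}
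traced the effect to the preference for points near the mean. Connectivity of neighbor graphs in
fixed dimension is studied in \cite{Brito,Balister}. To our knowledge, the transition between the
two limits of \cite{NRT} had not been located, nor had the dimension at which the giant strong
component disappears. Our theorems give both. They occur far below the dimensions at which every
point becomes a support vector \cite{Hsu}.

Section 2 describes the search and the quantity by which we judge it. Section 3 contains the
statements and proofs, and Section 4 collects conclusions and open cases.

\section{Nearest neighbor enrichment for support vectors}

Write $X_i\to X_j$ if $X_j$ is one of the $k$ Euclidean nearest neighbors of $X_i$ in the complete
sample. This defines the directed \emph{neighbor graph}. We study the following form of the method
of \cite{Camelo}.

\medskip
{\it Procedure Enrichment}
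\begin{itemize}
\item[(i)] Draw a \emph{pilot} $P$ of $m$ sample points, uniformly and independently of the data.
Put $S_1=P$.
\item[(ii)] Solve (\ref{primal}) on $S_t$, and let $V_t$ be the set of support vectors.
\item[(iii)] Let $S_{t+1}$ consist of $V_t$, the $k$ nearest neighbors of each point of $V_t$ and,
if desired, other points used before. Stop if $S_{t+1}$ has no new point. Otherwise go to (ii).
\end{itemize}

If the dual solution is not unique, any rule based on the current training set may choose one. In
the degenerate case $w=0$, every training point is counted as a support vector. Let
$U=\bigcup_tS_t$ be the set of points \emph{reached}, and let $V^*$ be the set of support vectors
of the complete problem. The \emph{recovery rate} is
\[
\Rec=\frac{|(V^*\setminus P)\cap U|}{|V^*\setminus P|}.
\]
We make three comments on this setting.

\noindent 1. The procedure of \cite{Camelo} may stop earlier, and it adds fresh random points at
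each round. Our negative results for it only use that points of $U$ are reachable from $P$ in the
neighbor graph. They therefore cover these variants, with $P$ standing for all the randomly drawn
points.

\noindent 2. The \emph{Local Sampling} procedure of \cite{Barcenas} splits the pilot into disjoint
subsamples and pools their support vectors in a set $\cal V$. It computes the median $r_*$, over
$\cal V$, of the distance to the $\lfloor\ln|{\cal V}|\rfloor$-th nearest neighbor in $\cal V$. It
then adds some of the points within distance $\beta r_*$ of $\cal V$. We treat it in
Section~\ref{other}.

\noindent 3. Under our noise assumption the support vectors are spread over the whole sample. As
shown below, reaching almost all of them then requires reaching almost all points. Our positive
results prove that the thresholds are sharp, but they do not claim a saving in computation.

\section{Theoretical results}

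The pairs $(X_i,y_i)$ are i.i.d., and $X_i$ has a law $\mu$ with a density on $\real^d$, $d\ge2$.
For a fixed $\eta_0>0$ we assume
\[
\eta_0\le\Pr(y_i=1\,|\,X_i=x)\le1-\eta_0\qquad\mbox{for all }x .
\]
The dimension, the class probabilities, the kernel, the cost, $m$ and $k<n$ may all depend on $n$.
Limits of random quantities are in probability, and \emph{with high probability} means with
probability tending to 1. The letter $c$ denotes positive constants, and $n$ is large. We put
\[
\ell=\ln n,\qquad \lambda=\frac{2\ell}{d},\qquad \theta=e^{-\lambda}=n^{-2/d},\qquad
\varphi(t)=t-1-\ln t .
\]
Convergence can be checked along subsequences. We may thus assume that $\lambda$ has a limit in
$[0,\infty]$, and that each case distinction below is the same for all $n$.

\begin{definition}
{\rm A sequence $k_*\ge1$ is a \emph{threshold} if, for every $\eps\in(0,1)$, $\Rec\to1$ whenever
$k\ge k_*^{1+\eps}\ell^{100}$ (\emph{above} the threshold), and $\Rec\to0$ whenever
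$k\le k_*^{1-\eps}\ell^{-100}$ (\emph{below} the threshold).}
\end{definition}

The powers of $\ell$ have not been optimized.

Our first result contains everything that we use about the SVM. Its proof is the classical
leave-out argument \cite{Vapnik}, applied to a set of points at once. That noise forces a linear
number of support vectors was shown, for consistent SVMs, by Steinwart \cite{Steinwart}. We need a
local version that holds for every kernel.

\begin{proposition}\label{fresh}
Condition on the feature vectors and on any randomness that is independent of the labels.

\noindent (i) Let a training set $S$ and a subset $T\subset S$ be chosen without using the labels
of $T$. Given the other labels, the probability that $T$ contains no support vector of the problem
on $S$ is at most $(1-\eta_0)^{|T|}$.

\noindent (ii) Consider a sequence of SVM problems, where each training set is chosen using only
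labels that appear in the earlier ones. When point $i$ first enters a training set, let it receive
a weight $\pi_i\in[0,1]$, computed from the same information. Let $U$ be the union of the training
sets, and let $V$ be the set of points that are support vectors of the first problem in which they
take part. With probability at least $1-n^{-10}$,
\begin{equation}\label{weights}
\sum_{i\in U}\pi_i\le\frac2{\eta_0}\sum_{i\in V}\pi_i+r_0,\qquad r_0=\frac{20\ell}{\eta_0}.
\end{equation}
\end{proposition}

\pf (i) Suppose that $T\ne\emptyset$ contains no support vector. Then $w\neq0$ and the multipliers
vanish on $T$, so $(w,b,\alpha)$ satisfies the optimality conditions on $S\setminus T$. Hence
$g=\langle w,\Phi(\cdot)\rangle$ is determined by that smaller problem. Since
$\sum\alpha_iy_i=0$ and $\sum\alpha_iy_ig(X_i)=\|w\|^2>0$, there are support vectors with $y_i=1$,
$y_j=-1$ and $g(X_i)>g(X_j)$. By complementary slackness, every optimal offset of the smaller
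problem lies in $[-1-g(X_j),\,1-g(X_i)]$. The optimal offsets therefore form an interval of length
less than 2, whose midpoint $b_0$ satisfies $|b-b_0|<1$.

For $l\in T$ we have $y_l(g(X_l)+b)\ge1$, so $y_l=\mbox{sgn}(g(X_l)+b_0)$. Thus the labels of $T$
agree with one pattern determined by the other labels. This has probability at most
$(1-\eta_0)^{|T|}$.

(ii) Let $N$ be the set of new points of one of the problems, and condition on the past. Put each
$i\in N$ in a random set $T$, independently, with probability $\pi_i/2$. By (i),
\[
\E\prod_{i\in N\cap V}(1-\pi_i/2)=\Pr(T\cap V=\emptyset)\le\E(1-\eta_0)^{|T|}
=\prod_{i\in N}(1-\eta_0\pi_i/2).
\]
Use $1-\pi/2\ge e^{-\pi}$ and multiply over the successive problems. We obtain
$\E\exp\big(\frac{\eta_0}2\sum_U\pi_i-\sum_V\pi_i\big)\le1$, and Markov's inequality gives
(\ref{weights}). \qeda

Let $m\le\lceil\delta n\rceil$ with $\delta<1$. Applying (\ref{weights}) to the complete problem,
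with weight 1 outside the pilot, gives $|V^*\setminus P|\ge cn$ with high probability. Hence
\[
|U|=n-o(n)\ \Longrightarrow\ \Rec\to1,\qquad\quad
|U\setminus P|=o(n)\ \Longrightarrow\ \Rec\to0 .
\]
If we instead append the complete problem to those solved by the procedure, we see that at least
$\eta_0(n-|U|)/2-10\ell$ points of $V^*$ are not reached. This justifies the third comment of
Section 2.

\subsection{Ranks and the mass of a ball}

Define the expected rank of $x$, as seen from $z$, by
\[
R(z,x)=n\,\mu\big(B(z,|x-z|)\big).
\]
Put $k^+=32k\ell$. Apply Chernoff's bound to the balls of mass $k^+/n$ and $k/(2n)$ around each
sample point. With high probability, for all $i\ne j$,
\begin{equation}\label{sandwich}
\begin{array}{ll}
X_i\to X_j\ \Longrightarrow\ R(X_i,X_j)\le k^+,&\\[2pt]
R(X_i,X_j)\le k/2\ \Longrightarrow\ X_i\to X_j,&\mbox{provided that }k\ge30\ell .
\end{array}
\end{equation}

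\begin{proposition}\label{oneround}
Let $m=\lceil\delta n\rceil$ and $k\to\infty$. If $n\mu\{z:R(z,X_1)\le k/2\}\to\infty$, then all
but $o(n)$ points are reached after one enrichment.
\end{proposition}

\pf Condition on $P$ and on a point $x$ outside it. The number of pilot points $z$ with
$R(z,x)\le k/2$ is binomial, with mean tending to infinity. Given such a $z$, the relation
$z\to x$ fails with probability at most $e^{-k/6}$. So the number of pilot points with $z\to x$
tends to infinity. By Proposition \ref{fresh}(i), one of them is a support vector with high
probability. \qeda

Until Section \ref{cube}, $\mu=N(0,I_d)$, with density $f$. Put $\omega=(\ln\ell)^{1/4}$, and call
$x$ \emph{typical} if $\big||x|^2-d\big|\le\omega\sqrt d$. By Chebyshev's inequality, all but
$o(n)$ sample points are typical. For $0<s\le1$, let $q_s(\cdot\,|z)$ be the density of
$N((1-s)z,sI_d)$ with respect to $\mu$. Then
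\begin{equation}\label{tilt}
\begin{aligned}
\ln q_s(x|z)&=-\frac d2\ln s+\frac{|x|^2}2-\frac{|x-(1-s)z|^2}{2s}\\
&=-\frac d2\ln s+\frac{1-s}{2s}\big(s|z|^2-|x-z|^2\big).
\end{aligned}
\end{equation}
Let $I(z,r)$ be the maximum over $s$ of the last expression, with $|x-z|=r$. If
$r^2\ge d+|z|^2$, then $I(z,r)=0$. Otherwise differentiation shows that the maximizer satisfies
\begin{equation}\label{opt}
r^2=ds+s^2|z|^2,\qquad I(z,r)=\frac d2\varphi(s)+\frac{(1-s)^2}2|z|^2 .
\end{equation}
The next estimate uses exponential tilting in the manner of Bahadur and Rao \cite{BR}.

\begin{proposition}\label{ball}
There is an absolute constant $c>0$ such that, with $I=I(z,r)$,
\[
c\,(1+I)^{-1/2}e^{-I}\le\mu(B(z,r))\le e^{-I}.
\]
\end{proposition}

\pf For the maximizing $s$ we have $q_s(\cdot\,|z)\ge e^I$ on the ball, which gives the upper
bound.

Under $N((1-s)z,sI_d)$, the variable $W=|X-z|^2$ is a multiple of a noncentral $\chi^2_d$
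variable. Its density is log-concave because $d\ge2$ \cite{Finner}. A log-concave variable with
variance $\Sigma^2$ is below its mean with probability at least $1/e$, and its density at the mean
is at least $1/(8\Sigma)$ \cite{LV}. Its distribution function is log-concave as well, so
\[
\Pr(\E W-h\le W\le\E W)\ge e^{-1}\big(1-e^{-h/(8\Sigma)}\big),\qquad h>0 .
\]
If $I=0$, then $\mu(B(z,r))\ge1/e$. Otherwise $\E W=r^2$ and $\Sigma^2=2ds^2+4s^3|z|^2$. Take
$h=2s/(1-s)$. Since $\varphi(s)\ge(1-s)^2/2$,
\[
\Sigma^2/h^2=(1-s)^2(d/2+s|z|^2)\le2I .
\]
The set $\{r^2-h\le W\le r^2\}$ thus has tilted probability at least $c(1+I)^{-1/2}$, and
$q_s(\cdot\,|z)\le e^{I+1}$ on it. The lower bound follows. \qeda

\subsection{Pilots of proportional size}

Let $|x|^2=du$, and write $z=ax+z^\perp$ with $z^\perp$ orthogonal to $x$ and $|z^\perp|^2=dv$. By
(\ref{tilt}), $\ln q_s(x|z)=\frac d2J_u(s,a,v)$, where
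\[
J_u(s,a,v)=-\ln s+u-\frac{u\,(1-(1-s)a)^2+(1-s)^2v}{s}.
\]
Define
\begin{equation}\label{k1}
\begin{gathered}
\psi(u,\lambda)=\lambda-\max\big\{J_u(s,a,v):\ 0<s\le1,\ ua^2+\varphi(v)\le\lambda\big\},\\
k_1=\exp\big(\tfrac d2\,\psi(1,\lambda)\big).
\end{gathered}
\end{equation}

\begin{proposition}\label{asym}
We have $\ln k_1\sim\frac14d\,n^{-4/d}$ if $d=o(\ell)$, $\ln k_1\asymp\ell$ if $d\asymp\ell$, and
$\ln k_1\sim\ell/3$ if $d/\ell\to\infty$. Moreover, if $d\ge\ell/(10\ln\ell)$,
$|u-1|\le\omega/\sqrt d$ and $\lambda'=\lambda+O(\ln\ell/d)$, then
\begin{equation}\label{stable}
\tfrac d2\,\psi(u,\lambda')=(1+o(1))\ln k_1+o(\ln\ell).
\end{equation}
\end{proposition}

\pf Put $H=ua^2+\varphi(v)$ and $\sigma=1-s+s^2\in[3/4,1]$. Completing the square in $a$ gives
\begin{equation}\label{sos}
\lambda-J_u=(\lambda-H)+\varphi\Big(\frac{v\sigma}s\Big)
+\frac{u\sigma}s\Big(a-\frac{1-s}\sigma\Big)^2+\varphi\Big(\frac1\sigma\Big)
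+(u-1)\Big(\frac1\sigma-1\Big).
\end{equation}

Suppose first that $\lambda\to\infty$ and $u\to1$. Take $a=(1-s)/\sigma$ and $v=s/\sigma$, with
$s$ such that $H=\lambda$. Then $s\sim e^{-\lambda}$, which gives the upper bound in
\begin{equation}\label{large}
\psi(u,\lambda)=(\tfrac12+o(1))e^{-2\lambda}+O(|u-1|e^{-\lambda}).
\end{equation}
At an optimal triple, the first four terms of (\ref{sos}) are nonnegative and so must be $o(1)$.
Hence $v\sigma/s\to1$, $a$ is bounded and $H=\lambda-o(1)\to\infty$. It follows that $v\to0$,
$s\to0$, $a\to1$ and $s\sim v\sim e^{-\lambda}$. The last two terms of (\ref{sos}) now give the
lower bound in (\ref{large}). Formula (\ref{stable}) follows, because $e^{-\lambda'}\sim\theta$
and $\omega\theta\sqrt d=o(d\theta^2+\ln\ell)$.

If $\lambda$ has a finite positive limit, we use the continuity of $\psi$, which is locally a
maximum over a continuously varying compact set. Also $\psi(1,\lambda)>0$. Indeed, if all terms of
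(\ref{sos}) vanished, then $s=1$, $a=0$, $v=1$ and $\lambda=H=0$.

Finally let $\lambda\to0$ and $u-1=o(\sqrt\lambda)$. The constraint gives $a=O(\sqrt\lambda)$ and
$v-1=O(\sqrt\lambda)$. With $t=1-s$,
\[
J_u=-\ln(1-t)+\frac{t}{1-t}\big(-u+2ua-uta^2-tv\big)\le\frac{t}{1-t}\big(O(\sqrt\lambda)-t\big).
\]
Only $t=O(\sqrt\lambda)$ matters, and there $J_u=2at-\frac32t^2+o(\lambda)$. The maximum is
$(\frac23+o(1))\lambda$, so $\psi(u,\lambda)\sim\lambda/3$. This also gives (\ref{stable}), since
$\omega/\sqrt d=o(\sqrt\lambda)$ and $\lambda'\sim\lambda$. \qeda

\begin{theorem}\label{big}
Let $\mu=N(0,I_d)$ and $m=\lceil\delta n\rceil$, with $\delta\in(0,1)$ fixed.

\noindent (i) For every sequence of dimensions, $k_1$ is a threshold. Above it, one enrichment is
enough. Below it, all but $o(n)$ points are nobody's neighbor.

\noindent (ii) If $d\,n^{-4/d}$ is bounded, then $\Rec\to1$ for every sequence $k\to\infty$.

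\noindent (iii) Let $k\le\ell^{O(1)}$ and $\eps>0$. Then $\Rec\to1$ if $k\to\infty$ and
$d\le(4-\eps)\ell/\ln\ell$, and $\Rec\to0$ if $d\ge(4+\eps)\ell/\ln\ell$.
\end{theorem}

\pf We begin with (ii), where $\theta\to0$ and $\theta d=O(\sqrt d)$. Let
$\kappa_d\ge(2/\sqrt d)^d$ be the volume of the unit ball. The average of $e^{-z\cdot\zeta}$ over
the sphere $|\zeta|=t$ is at most $e^{|z|^2t^2/(2d)}$, so
\begin{equation}\label{crude}
\mu(B(z,t))\le f(z)\kappa_dt^d\exp\big(t^2(|z|^2-d)_+/(2d)\big).
\end{equation}
Fix $M\ge3$ and a point $x$ with $||x|^2-d|\le M\sqrt d$. At least half of the unit vectors $e$
satisfy $|x\cdot e|\le M$. For such an $e$, put $h(t)=nf(x+te)\kappa_dt^d$. At $t^2=c_1\theta d$
we have $h(t)\ge(2c_1/\pi)^{d/2}e^{-|x|^2-t^2}\ge M$, if $c_1=c_1(M)$ is large. The first $T$ with
$h(T)=M$ therefore satisfies $T^2=O(\theta d)$.

For $t\le T$, (\ref{crude}) gives $R(x+te,x)=O(1)$, which is less than $k/2$. In the same range
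$h'/h\le d/t+M\le2d/t$, so $\int_0^T(d/t)h(t)\,dt\ge M/2$. Integrating in polar coordinates around
$x$, we get $n\mu\{z:R(z,x)\le k/2\}\ge M/4$. The excluded points $x$ have probability at most
$2/M^2$. As $M$ is arbitrary, Proposition \ref{oneround} proves (ii).

We turn to (i). If $d<\ell/(10\ln\ell)$, then $d\theta^2\to0$ and $k_1\to1$. No $k$ is below the
threshold, and (ii) applies above it. So let $d\ge\ell/(10\ln\ell)$, and fix a typical $x$ with
$|x|^2=du$.

\emph{Above the threshold.} Put $\lambda'=2(\ell-2\ln\ell)/d$, let $(s,a,v)$ attain the maximum
in $\psi(u,\lambda')$, and let
\[
B=\{z:\ \ln q_s(x|z)\ge\tfrac d2J_u(s,a,v)\}.
\]
For $z\in B$, Proposition \ref{ball} and (\ref{stable}) give
$R(z,x)\le\ell^2\exp(\frac d2\psi(u,\lambda'))\le k/2$. If $s=1$, then $B=\real^d$. Otherwise $B$
is a ball with center $x'=x/(1-s)$. Its squared radius $r^2$ is the mean of $|Z-x'|^2$ when $Z$
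has law $\nu=N(ax,vI_d)$. By (\ref{tilt}) and Gibbs' inequality,
\[
I(x',r)=\max_{s'}\E_\nu\ln q_{s'}(Z|x')\le\mathrm{KL}(\nu\|\mu)
=\tfrac d2(ua^2+\varphi(v))\le\ell-2\ln\ell .
\]
So $n\mu(B)\ge c\ell^{3/2}$, and Proposition \ref{oneround} applies.

\emph{Below the threshold.} For $z$ of law $\mu$, define $a$ and $v$ as at the start of this
subsection, and put $G=\frac d2(ua^2+\varphi(v))$. The variable $a\sqrt{du}$ is standard normal.
Independently of it, $dv$ is $\chi^2_{d-1}$, so $v$ has density proportional to
$v^{-3/2}e^{-d\varphi(v)/2}$. By Stirling's formula,
\[
\int_0^\infty v^{-3/2}e^{-h\varphi(v)}dv=e^h\,\Gamma(h-\tfrac12)\,h^{1/2-h}\asymp h^{-1/2},
\qquad h\ge1 .
\]
With $\tau=2/d+1/\ell$ this gives $\E e^{(1-\tau)G}=O(1/\tau)=O(\ell)$. Since
$\tau\ell\le20\ln\ell+1$, Markov's inequality yields $\Pr(G>\ell+25\ln\ell)=o(1/n)$.

Put $\lambda'=2(\ell+25\ln\ell)/d$. With high probability, every other sample point $z$ satisfies
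$ua^2+\varphi(v)\le\lambda'$, and hence $I(z,|x-z|)\le\frac d2(\lambda'-\psi(u,\lambda'))$. By
Proposition \ref{ball} and (\ref{stable}),
\[
R(z,x)\ge k_1^{1+o(1)}\ell^{-26}>k^+ .
\]
By (\ref{sandwich}), $x$ is nobody's neighbor. This proves (i).

For (iii), note that $d\,n^{-4/d}$ increases with $d$. It tends to 0 at
$d=(4-\eps)\ell/\ln\ell$, and it exceeds a positive power of $\ell$ at $d=(4+\eps)\ell/\ln\ell$.
Now use (i), (ii) and Proposition \ref{asym}. \qeda

\subsection{Small pilots}

A small pilot can only reach the bulk of the data through long chains of neighbors, and each link
must be a support vector. We show that expansion of the graph is enough for this, whatever the
kernel.

\begin{definition}
{\rm A graph on a set $D$ is \emph{expanding} if, for some $\Delta\ge\ell^{49}$, its degrees lie
in $[\Delta/2,2\Delta]$ and every $S\subset D$ is joined to $D\setminus S$ by at least
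$\Delta\ell^{-22}\min(|S|,|D\setminus S|)$ edges. A \emph{cell} is a set of sample points with an
expanding graph, built without the labels, whose edges are neighbor relations in both directions.}
\end{definition}

\begin{proposition}\label{spread}
For a given cell $D$, with probability at least $1-2n^{-9}$, either $|U\cap D|<\ell^{25}$ or
$D\subset U$.
\end{proposition}

\pf Put $S=U\cap D$. Adjacency refers to the graph of the cell. For each $x\in D$, apply
(\ref{weights}) with weight 1 on the points adjacent to $x$. If $x\notin S$, none of them is in
$V$. So each $x\in D\setminus S$ is adjacent to at most $r_0$ points of $S$.

Let $N(S)$ be the set of points adjacent to $S$. Assign each of them to the first adjacent point
that enters a training set, breaking ties by index. Give each point a weight equal to the number
of points assigned to it, divided by $2\Delta$. These weights are admissible in (\ref{weights}). A
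point assigned to a member of $V$ belongs to $S$. Hence $|N(S)|\le2|S|/\eta_0+2\Delta r_0$.
Counting the edges that leave $S$,
\[
\Delta\ell^{-22}\min(|S|,|D\setminus S|)\le
r_0\min\big(2|S|/\eta_0+2\Delta r_0,\ |D\setminus S|\big).
\]
If $|S|\ge|D|/2$, this forces $S=D$. Otherwise it gives $|S|\le4r_0^2\ell^{22}<\ell^{25}$. \qeda

Cells will come from geometric graphs on spheres. The expansion of such graphs has been studied
before, see \cite{Liu}. We include a short proof of a version that is uniform in the dimension. It
uses the following inequality of Rudelson and Vershynin \cite[Theorem 3.1]{RV}. If
$Y_1,\dots,Y_N$ are i.i.d. vectors with $|Y_1|\le M$ and $\|\E Y_1\otimes Y_1\|\le1$, then
\begin{equation}\label{rv}
\Pr\Big(\Big\|\frac1N\sum_iY_i\otimes Y_i-\E Y_1\otimes Y_1\Big\|>t\Big)
\le2\exp\Big(-\frac{ct^2N}{M^2\ln N}\Big),\qquad0<t<1 .
\end{equation}
The bound does not involve the dimension, so it holds in a separable Hilbert space. We also recall
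\cite{Brieden} that the normalized measure $p$ of a cap $\{e':e\cdot e'\ge\rho\}$ of the unit
sphere of $\real^{d'}$ satisfies
\begin{equation}\label{cap}
\frac1{6\rho\sqrt{d'}}\le\frac{p}{(1-\rho^2)^{(d'-1)/2}}\le\frac1{2\rho\sqrt{d'}},
\qquad\sqrt{2/d'}<\rho<1 .
\end{equation}

\begin{proposition}\label{sphere}
Take $N\le n$ independent uniform points on the unit sphere of $\real^{d'}$, $d'\ge3$. Join two of
them if their inner product is at least $\rho>0$. If $1-\rho^2\ge\ell^{-20}$ and
$Np\ge\ell^{50}$, then with probability at least $1-n^{-10}$ this graph has an expanding spanning
subgraph.
\end{proposition}

\pf Consider the operator that averages a function over caps. By the Funk--Hecke formula, its
eigenvalues on functions of mean zero are $\E P_j(t)$, $j\ge1$. Here $P_j$ is the normalized
Gegenbauer polynomial, and $t$ is the inner product of the center of a cap with a uniform point of
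it. Laplace's formula reads $P_j(t)=\E_\xi(t+i\xi\sqrt{1-t^2})^j$, where $|\xi|\le1$ and
$\E\xi^2=1/(d'-1)\le1/2$. So $|P_j(t)|\le1-(1-t^2)/4$. The density of $t$ is nonincreasing on
$[\rho,1]$, so $\E(1-t^2)\ge(1-\rho^2)/4$. The operator thus has norm at most $1-\gamma$ on
functions of mean zero, with $\gamma=\ell^{-21}$.

Split the points in two groups of sizes $N_1=\lfloor N/2\rfloor$ and $N_2=N-N_1$, and keep the
edges between the groups. Let $A$ be their $N_1\times N_2$ adjacency matrix and $\Delta=Np/2$. By
Chernoff's bound, all degrees are within a factor $1\pm\gamma/4$ of $\Delta$. This and the next
two estimates fail with probability at most $e^{-c\ell^7}$.

Let $\chi_j$ be the indicator of the cap around the $j$-th point of the second group, minus $p$.
Apply (\ref{rv}) to the vectors $\chi_j/p$ of $L^2$, whose squared norms are at most $1/p$. It
shows that the Gram matrix of the $\chi_j$ has norm at most $N_2p^2((1-\gamma)^2+\gamma/8)$.

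Now condition on the second group. The rows of $A-p\mathbf1\mathbf1^T$ are i.i.d., and their
second moment matrix is that Gram matrix. Replace by zero any row whose degree exceeds $2\Delta$.
This can only decrease the second moment matrix, and it leaves rows of squared norm $O(\Delta)$.
Apply (\ref{rv}) to these rows divided by $p\sqrt{N_2}$. When the degree bounds hold no row has
been replaced, and we obtain
\[
\|A-p\mathbf1\mathbf1^T\|^2\le N_1N_2p^2\big((1-\gamma)^2+\gamma/4\big)
\le\Delta^2(1-\gamma/2)^2 .
\]
So the second singular value of $A$ is at most $\Delta(1-\gamma/2)$. The second eigenvalue of the
normalized adjacency matrix of the bipartite graph is then at most
$(1-\gamma/2)/(1-\gamma/4)\le1-\gamma/4$. By the easy half of Cheeger's inequality, each set $S$
has at least $(\gamma/8)(\Delta/2)\min(|S|,N-|S|)$ outgoing edges. \qeda

\begin{theorem}\label{small}
Let $\mu=N(0,I_d)$, $m\to\infty$ and $m\le n^{1-a}$ for a fixed $a>0$.

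\noindent (i) If $d=o(\ell)$, then $k_2=\exp(\frac18d\,n^{-2/d})$ is a threshold. If
$d/\ell\to\infty$, then $n^{1/3}$ is a threshold. In both cases the largest strongly connected
component of the neighbor graph has $n-o(n)$ points above the threshold and $o(n)$ points below it.

\noindent (ii) Let $k\le\ell^{O(1)}$ and $\eps>0$. If $k\ge\ell^{101}$ and
$d\le(2-\eps)\ell/\ln\ell$, then $\Rec\to1$ and that component has $n-o(n)$ points. If
$d\ge(2+\eps)\ell/\ln\ell$, then $\Rec\to0$ and it has $o(n)$ points.
\end{theorem}

\pf \emph{Above the threshold.} We will build, with high probability, at most $n^2$ cells with two
properties. Their union contains all but $o(n)$ points, and any two of them are linked by a chain
of cells in which consecutive members share at least $\ell^{25}$ points.

This is enough. The union of the cells is then strongly connected. It contains a growing number of
pilot points, so by Proposition \ref{fresh}(i) it contains a point of $V_1$ with high probability.
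At least $\ell^{25}$ points of a cell containing that point are then reached. By Proposition
\ref{spread} the whole cell is reached, and so are all the others in turn.

Suppose first that $d\ge\ell/(10\ln\ell)$, so that $\theta\ge\ell^{-20}$. Define $\rho>0$ by
\begin{equation}\label{rho}
(1-\rho^2)^{d/2}=\ell^{80}/n .
\end{equation}
Then $1-\rho^2\ge\theta$ and $2<\rho^2d\le2\ell$. Cover the typical set by consecutive shells, in
each of which $(|x|^2-d)/\sqrt d$ ranges over an interval of length $\ell^{-21}$. The density of
this variable is at least $e^{-O(\omega^2)}=\ell^{-o(1)}$ there. So with high probability each
shell has at least $n\ell^{-22}$ sample points.

Let $D$ consist of the points of two consecutive shells. Given the norms, their directions are
independent and uniform. By (\ref{cap}) and Proposition \ref{sphere}, $D$ carries an expanding
graph in which adjacent points $x,z$ have cosine at least $\rho$. For such points
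\[
|x-z|^2\le2(1-\rho)|z|^2+O(\ell^{-21}\sqrt d).
\]
We now use $R(z,x)\le n/q_s(x|z)$ and (\ref{tilt}). If $d=o(\ell)$, take
$s=2(1-\rho)=(1-\rho^2)(1+(\frac14+o(1))\theta)$. This gives
\[
R(z,x)\le(1+o(1))\,n\,s^{d/2}\le2\ell^{80}k_2^{1+o(1)} .
\]
If $d/\ell\to\infty$, then $\rho^2\sim\lambda$, and we take $s=1-t$ with $t=2\rho/3$. Since
$|z|^2/d=1+o(\sqrt\lambda)$,
\[
\tfrac2d\ln q_s(x|z)\ge2\rho t-\tfrac32t^2-o(\lambda)=(\tfrac23-o(1))\lambda,
\]
so $R(z,x)\le n^{1/3+o(1)}$. In both cases $R(z,x)\le k/2$, and (\ref{sandwich}) shows that $D$ is
a cell. Consecutive cells share a whole shell, as required.

Suppose next that $d<\ell/(10\ln\ell)$. For typical $z$, define $r(z)$ by
$nf(z)\kappa_dr(z)^d=\ell^{80}$. Since $\kappa_d\ge(2/\sqrt d)^d$, we have $r(z)\le\ell^{-9}$.
Within distance $2\sqrt d\,\ell^{-9}$ of $z$, the density is $(1+o(1))f(z)$. Choose a maximal
family of typical centers $z$ with disjoint balls $B(z,r(z)/10)$. Comparing masses shows that
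there are at most $10^dn\le n^2$ centers. By maximality, the balls $B(z,r(z)/4)$ cover the typical
set.

For each center $z$, thin the sample points in $B(z,\sqrt d\,r(z))$ by rejection, so that the
remaining set $D_z$ is an i.i.d. uniform sample of this ball, given its size. Each point is kept
with probability $1-o(1)$. With high probability $|D_z|\ge d^{d/2}\ell^{80}/2$ for all centers.

The uniform law on a sphere of $\real^{d+2}$ projects onto the uniform law on the ball of
$\real^d$ with the same radius. We can therefore lift $D_z$ at random to a uniform sample of the
sphere of radius $\sqrt d\,r(z)$ in $\real^{d+2}$. Take $\rho=1-1/(2d)$, which corresponds to
chords of length $r(z)$. By (\ref{cap}), $p\ge c\,d^{-d/2-1}$, so Proposition \ref{sphere}
applies. Projection does not increase distances. Adjacent points of $D_z$ are thus within distance
$r(z)$, and their ranks in both directions are at most $2\ell^{80}\le k/2$. Hence $D_z$ is a cell.

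These cells contain all but $o(n)$ points. If $B(z,r(z)/4)$ meets $B(z',r(z')/4)$, then the two
large balls contain a common ball of radius $r(z)$, because $\sqrt2-1/4>1$. With high probability
all such pairs of cells share at least $\ell^{25}$ points. The typical set is connected, so the
required chains exist.

\emph{Below the threshold.} If $d/\ell\to\infty$, Theorem \ref{big}(i) and Proposition \ref{asym}
show that almost all points are nobody's neighbor. So let $d=o(\ell)$ and
$k\le k_2^{1-\eps}\ell^{-100}$. Then $\ln\ell$ and $\ln k^+$ are at most $d\theta=o(d)$.

Let $B_z$ be the ball with center $z$ and mass $k^+/n$. Let $s=s(z)$ be its parameter in
(\ref{opt}), and put $u=|z|^2/d$. By Proposition \ref{ball}, uniformly in $z$,
\begin{equation}\label{sz}
\varphi(s)+(1-s)^2u=\lambda+o(1).
\end{equation}
Put $h(x)=e^{|x|^2/4}$. The same proposition gives $q_s(\cdot\,|z)\ge cn/(k^+\sqrt\ell)$ on $B_z$.
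Integrating $h$ against $N((1-s)z,sI_d)$, we get
\begin{equation}\label{drift}
n\int_{B_z}h\,d\mu\le O(k^+\sqrt\ell)\,e^{d\,\Gamma}h(z),\qquad
\Gamma=-\frac12\ln\Big(1-\frac s2\Big)-\frac{us(3-2s)}{4(2-s)} .
\end{equation}
Let $\xi=\eps/8$. Call $z$ \emph{outer} if $u\ge1-\xi$, and \emph{inner} otherwise.

Let $z$ be outer. If $s\ge\xi$, then $u\to\infty$ by (\ref{sz}), and $\Gamma\le-1$. If $s<\xi$,
note that (\ref{sz}) implies $s\ge(1-2\xi)\theta$. Using $-\ln(1-s/2)\le s/(2-s)$,
\[
\Gamma\le\frac{s\,(2-u(3-2s))}{4(2-s)}\le-\frac{(1-5\xi)s}8\le-\frac{(1-7\xi)\theta}8 .
\]
In either case the right side of (\ref{drift}) is at most $h(z)/2$. If $z$ is inner, then
$s\to0$ by (\ref{sz}), and the right side of (\ref{drift}) is at most $e^{(1-\xi)d/4+o(d)}$.

Take a typical point that is reachable from the pilot, and cut a shortest path to it at its last
inner point, if there is one. By (\ref{sandwich}), we obtain distinct sample points
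$z_0,\dots,z_t$ with $z_{i+1}\in B_{z_i}$. The points $z_1,\dots,z_t$ are outer, and $z_0$ is
either an outer pilot point or an inner point. Apply (\ref{drift}) successively, starting from the
end, and sum the geometric series in $t$. The expected sum of $h(z_t)$ over all such sequences is
at most
\[
2m\int h\,d\mu+2ne^{(1-\xi)d/4+o(d)}=2m\,2^{d/2}+2ne^{(1-\xi)d/4+o(d)} .
\]
At a typical point $h\ge e^{d/4-o(d)}$. On the event (\ref{sandwich}), the expected number of
reachable typical points is therefore at most
\[
m\,e^{O(d)}+n\,e^{-\xi d/4+o(d)}=o(n).
\]
Hence $|U|=o(n)$. With $m=1$, the same estimate says that a random vertex reaches $o(n)$ points.
So every strong component has $o(n)$ points. This proves (i).

For (ii), $d\theta$ tends to 0 if $d\le(2-\eps)\ell/\ln\ell$, and it exceeds a positive power of
$\ell$ if $d\ge(2+\eps)\ell/\ln\ell$. Use (i) when $d=o(\ell)$. When $d\ge c\ell$, use Theorem
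\ref{big}(i), by which almost all points are nobody's neighbor. \qeda

\subsection{Uniform data on a cube}\label{cube}

The analysis in \cite{Barcenas} assumes a density bounded above and below on a compact set. The
cube satisfies this assumption, and it shows that the phenomenon is not caused by Gaussian tails.

\begin{theorem}\label{thcube}
Let $\mu$ be uniform on $[0,1]^d$ and $m=\lceil\delta n\rceil$, with $\delta\in(0,1)$ and $\eps>0$
fixed.

\noindent (i) If $d/\ell\to\infty$, then $n^{1/6}$ is a threshold.

\noindent (ii) Let $k\le\ell^{O(1)}$. If $k\to\infty$ and $d\le(1-\eps)\ell/\ln\ell$, then
$\Rec\to1$. If $d\ge(1+\eps)\ell/\ln\ell$, then all but $o(n)$ points are nobody's neighbor, and
$\Rec\to0$.
\end{theorem}

\pf (i) Rescale the coordinates to mean 0 and variance 1. Their third and fourth moments become 0
and $9/5$. We use Kolmogorov's exponential bounds \cite{Stout}: a sum of independent, centered,
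uniformly bounded variables with variance $\Sigma^2$ exceeds $t\Sigma$ with probability
$e^{-(1+o(1))t^2/2}$, if $t\to\infty$ and $t=o(\Sigma)$.

Outside a set of measure $n^{-2}$ we have $|z|^2=(1+o(1))d$. For such $z$, the centered sum
$|X-z|^2-d-|z|^2$ has variance $4d/5+4|z|^2\sim24d/5$. With high probability a given sample point
$x$ satisfies $|x|^2=d+o(\sqrt{d\ell})$. For fixed $t>0$ it follows that
\[
\mu\{z:x\cdot z\ge t\sqrt{2d\ell}\}=n^{-t^2+o(1)} .
\]
Moreover, $R(z,x)$ is at most $n^{1-5t^2/6+o(1)}$ when $x\cdot z\ge t\sqrt{2d\ell}$, and at least
$n^{1-5t^2/6-o(1)}$ otherwise. Taking $t$ slightly above 1 shows that below the threshold $x$ is
nobody's neighbor. Taking $t$ slightly below 1 verifies the hypothesis of Proposition
\ref{oneround} above the threshold.

(ii) Let $d\le(1-\eps)\ell/\ln\ell$, and define $r$ by $n\kappa_dr^d=k/2$. All $z\in B(x,r)$ have
$R(z,x)\le k/2$. If $x$ has law $\mu$, a uniform point of $B(x,r)$ falls outside the cube with
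probability at most $r\sqrt d\le d(k/n)^{1/d}\to0$. So $n\mu(B(x,r))\ge k/4$ with high
probability, and Proposition \ref{oneround} applies.

Let now $d\ge(1+\eps)\ell/\ln\ell$. By the proof of (i) we may assume $d=O(\ell)$. For $\tau>0$
and $u,v\in[0,1]$, put
\[
g_\tau(u|v)=\frac{e^{-\tau(u-v)^2}}{Z_\tau(v)},\qquad
Z_\tau(v)=\int_0^1e^{-\tau(u-v)^2}du,\qquad \bar g_\tau(u)=\int_0^1g_\tau(u|v)\,dv .
\]
For vector arguments, the same symbols denote products over the coordinates.

Fix a sample point $x$. Since $\kappa_d\le(2\pi e/d)^{d/2}$, with high probability all other
points $z$ satisfy $|x-z|^2\ge c\theta d$. Suppose that one of them has $R(z,x)\le k^+$, and put
$r=|x-z|$. As $\mu(B(z,r))\to0$, the central limit theorem shows that $r^2$ is below the mean of
$W=|X-z|^2$ under $\mu$. Choose $\tau>0$ so that $W$ has mean $r^2$ under $g_\tau(\cdot\,|z)$. That
mean is at most $d/(2\tau)$, so $\tau=O(1/\theta)$.

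Under $g_\tau(\cdot\,|z)$, the variable $(1+\tau)W$ is a sum of $d$ independent terms. Their
variances are bounded below, and their third moments above, by absolute constants. By the
Berry--Esseen theorem, for a large constant $M$ the event $r^2-M/(1+\tau)\le W\le r^2$ has
probability at least $d^{-1/2}$. Hence $\mu(B(z,r))\ge e^{-M}d^{-1/2}/g_\tau(x|z)$, and so
\begin{equation}\label{witness}
g_\tau(x|z)\ge n/Q,\qquad Q=\ell^{O(1)}.
\end{equation}
Since $g_\tau(x|z)\le e^{\tau d}$, this implies $\tau\ge c$. Also
$|\partial_\tau\ln g_\tau(x|z)|\le d$. After multiplying $Q$ by $e$, we may thus take $\tau$ in a
fixed grid of step $1/d$ in $[c,O(1/\theta)]$. This grid has $\ell^{O(1)}$ points.

For a fixed $\tau$, Markov's inequality bounds the probability that (\ref{witness}) holds for some
sample point $z$ by
\[
\E\min\big(1,Q\bar g_\tau(x)\big)\le\sqrt Q\,\Big(\int_0^1\sqrt{\bar g_\tau}\Big)^d
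=\sqrt Q\,\Big(1-\frac12\int_0^1\big(1-\sqrt{\bar g_\tau}\big)^2\Big)^d .
\]
The last integral is at least $c/\sqrt\tau$. To see this on compact ranges of $\tau$, note that
$Z_\tau(v)>Z_\tau(0)$ for $0<v<1$, so that $\bar g_\tau(0)<1$, and use continuity. As
$\tau\to\infty$, $\bar g_\tau(t/\sqrt{2\tau})$ converges locally uniformly to
$\int_0^\infty F'(t-v)/F(v)\,dv$, where $F$ is the standard normal distribution function. At $t=0$
this limit is $\ln2<1$.

Summing over the grid, $x$ is somebody's neighbor with probability at most
$o(1)+\ell^{O(1)}e^{-cd\sqrt\theta}$. This tends to 0, since $d\sqrt\theta$ exceeds a positive
power of $\ell$. \qeda

The negative part includes the case $k=1$ of \cite{NRT}, and it is sharp there too. For
$d\le(1-\eps)\ell/\ln\ell$, take the radius $r$ from the start of the proof of (ii). With
probability bounded away from zero, $B(x,r)$ contains exactly one other sample point $z$, and
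$B(z,r)$ contains no third one. Then $x$ is the nearest neighbor of $z$.

\subsection{Other enrichment rules}\label{other}

A common radius fails much sooner than nearest neighbors do. On the other hand, two simple changes
of the neighbor relation remove the critical dimensions.

\begin{proposition}\label{rules}
(i) Let $\mu=N(0,I_d)$ and $m=\lceil\delta n\rceil$, with $\delta,\beta\in(0,1)$ fixed. If
$d/\ln\ell\to\infty$, the Local Sampling procedure adds $o(n)$ points, and $\Rec\to0$.

\noindent (ii) Suppose that a point is added whenever one of its own $k$ nearest neighbors is a
support vector. For any $\mu$ and $d$, the expected fraction of points not reached after one
enrichment is at most $(1-\eta_0m/n)^k$.

\noindent (iii) Let $\mu=N(0,I_d)$, $d\ge\ell/(10\ln\ell)$, $m\to\infty$ and $k\ge\ell^{100}$. If
neighbors are defined by the angle between feature vectors, then with high probability every point
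is reached.
\end{proposition}

\pf (i) Let $r$ be the least radius such that $n\mu(B(z,r))\ge\ell^2$ for all typical $z$. With
high probability, the ball of radius $r$ around every typical sample point has at least
$\delta\ell^2/2$ pilot points. By (\ref{weights}), applied to the successive subsamples, each of
these balls has more than $\ell+1$ points of $\cal V$, and $|{\cal V}|\ge cn$. Hence $r_*\le r$.

For some typical $z$ we have $n\mu(B(z,r))=\ell^2$, so $I(z,r)\ge\ell-3\ln\ell$. Let $s$ be its
parameter in (\ref{opt}), and put $g(t)=-\ln(ts)+(1-ts)(1-t-ts)$. For typical $x$, use the
parameter $\beta s$ in (\ref{tilt}). This gives
\[
\tfrac2dI(x,\beta r)\ge g(\beta)-o(1),\qquad\tfrac2dI(z,r)=g(1)+o(1).
\]
On $(0,1]$ we have $g'(t)=-1/t-1-2s(1-t)+2ts^2\le2t-2$, so $g(\beta)\ge g(1)+(1-\beta)^2$.
Therefore $n\mu(B(x,\beta r))\le\ell^3e^{-cd}\to0$. Almost every sample point has no other point
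within distance $\beta r_*$, and cannot be added.

(ii) The number $N$ of pilot points among the $k$ neighbors of a given point is hypergeometric. By
Proposition \ref{fresh}(i), the point is missed with probability at most $\E(1-\eta_0)^N$. This is
at most the corresponding binomial expectation, $(1-\eta_0m/n)^k$.

(iii) Take $\rho$ as in (\ref{rho}). By (\ref{cap}), $\ell^{50}\le np\le\ell^{90}$. By Proposition
\ref{sphere} and the angular version of (\ref{sandwich}), the whole sample is one cell. It
contains a point of $V_1$, so Proposition \ref{spread} applies. \qeda

\section{Conclusions}

For Gaussian or uniform data with noisy labels, nearest neighbor enrichment has a curse of
dimensionality that begins abruptly, at a dimension of order $\ln n/\ln\ln n$. Its location
depends on the distribution and on the size of the pilot, but not on the kernel or the cost. More
rounds do not overcome it, and once $d$ is of order $\ln n$ a power of $n$ neighbors is needed for
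Gaussian data. With a pilot of proportional size, reversing the neighbor relation removes it for
every distribution.

For $n=5\cdot10^5$, the equation $d\,n^{-4/d}=1$ has its root near $d=18$, while \cite{Barcenas}
recommends its smallest pilots for $d<30$. The values of $\beta$ reported there also grow with the
dimension, up to 1. These agreements are only suggestive, since our results are asymptotic and
real data are not Gaussian.

We have not determined the threshold for pilot fractions that tend to zero more slowly than every
power of $n$, nor for small pilots when $d\asymp\ln n$. The case in which noise is confined to a
small region, where enrichment could really save work, also remains open.

\begin{thebibliography}{99}\small

\bibitem{BR} R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean.
\emph{Ann. Math. Statist.} 31, 1960.

\bibitem{Balcazar} J. L. Balc\'azar, Y. Dai, J. Tanaka and O. Watanabe. Provably fast training
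algorithms for support vector machines. \emph{Theory Comput. Syst.} 42, 2008.

\bibitem{Balister} P. Balister, B. Bollob\'as, A. Sarkar and M. Walters. Connectivity of random
$k$-nearest-neighbour graphs. \emph{Adv. Appl. Probab.} 37, 2005.

\bibitem{Barcenas} R. B\'arcenas, M. D. Gonz\'alez-Lima and A. J. Quiroz. A bagging and importance
sampling approach to Support Vector Machines. arXiv:1808.05917, 2018.

\bibitem{Brieden} A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz and M. Simonovits.
Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika} 48, 2001.

\bibitem{Brito} M. R. Brito, E. L. Ch\'avez, A. J. Quiroz and J. E. Yukich. Connectivity of the
mutual $k$-nearest-neighbor graph in clustering and outlier detection.
\emph{Statist. Probab. Lett.} 35, 1997.

\bibitem{Camelo} S. A. Camelo, M. D. Gonz\'alez-Lima and A. J. Quiroz. Nearest neighbors methods
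for support vector machines. \emph{Ann. Oper. Res.} 235, 2015.

\bibitem{Cortes} C. Cortes and V. Vapnik. Support-vector networks. \emph{Machine Learning} 20, 1995.

\bibitem{Finner} H. Finner and M. Roters. Log-concavity and inequalities for chi-square, $F$ and
beta distributions with applications in multiple comparisons. \emph{Statist. Sinica} 7, 1997.

\bibitem{Hsu} D. Hsu, V. Muthukumar and J. Xu. On the proliferation of support vectors in high
dimensions. arXiv:2009.10670, 2020.

\bibitem{Liu} S. Liu, S. Mohanty, T. Schramm and E. Yang. Local and global expansion in random
geometric graphs. \emph{Proc. STOC}, 2023.

\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling
algorithms. \emph{Random Structures Algorithms} 30, 2007.

\bibitem{NR} C. M. Newman and Y. Rinott. Nearest neighbors and Voronoi volumes in high-dimensional
point processes with various distance functions. \emph{Adv. Appl. Probab.} 17, 1985.

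\bibitem{NRT} C. M. Newman, Y. Rinott and A. Tversky. Nearest neighbors and Voronoi regions in
certain point processes. \emph{Adv. Appl. Probab.} 15, 1983.

\bibitem{Osuna} E. Osuna, R. Freund and F. Girosi. An improved training algorithm for support
vector machines. \emph{Proc. IEEE Neural Networks for Signal Processing}, 1997.

\bibitem{Hubs} M. Radovanovi\'c, A. Nanopoulos and M. Ivanovi\'c. Hubs in space: popular nearest
neighbors in high-dimensional data. \emph{J. Mach. Learn. Res.} 11, 2010.

\bibitem{RV} M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through
geometric functional analysis. \emph{J. ACM} 54, 2007.

\bibitem{Shin} H. Shin and S. Cho. Neighborhood property-based pattern selection for support
vector machines. \emph{Neural Computation} 19, 2007.

\bibitem{Steinwart} I. Steinwart. Sparseness of support vector machines.
\emph{J. Mach. Learn. Res.} 4, 2003.

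\bibitem{Stout} W. F. Stout. \emph{Almost Sure Convergence}. Academic Press, 1974.

\bibitem{Vapnik} V. Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.

\end{thebibliography}

\end{document}
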